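\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Err}{Err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimax Lower Bounds for Ordinal Pattern Methods\\ under Long-Range Dependent Linear Increments}
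\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordinal patterns record how consecutive values of a time series are ordered and discard the values themselves. We quantify the cost of this reduction when the increments form a centered linear process with memory parameter $d\in(0,1/2)$. The model class is defined by sufficiently large uniform bounds on the coefficients, on the innovation density and its derivative, and on the $p$-th moment of the innovations, $p\ge2$. The minimax rate for estimating a pattern probability from ordinal patterns is exactly $n^{d-1/2}$, the rate of the relative frequency. This remains true for patterns of length $n^\gamma$ with $\gamma<(1-2d)/(p-1)$. For $p=2$, even the ranks of the whole sample gain at most a power of $\log n$. On the same class, counting patterns after subtracting a linear trend is faster by a power of $n$. Up to logarithmic factors, the same gap occurs in detecting a change of the turning rate caused by a change of the innovation distribution.
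\end{abstract}

\section{Introduction}

Let $\xi_0,\dots,\xi_r$ be distinct real numbers. Replacing each of them by its rank gives a permutation $\Pi(\xi_0,\dots,\xi_r)$ of $\{0,\dots,r\}$, called their ordinal pattern. We write $\mathcal S_r$ for the set of all patterns of length $r+1$. Since \citet{BP}, the probabilities of these patterns have served as summaries of time series that are invariant under increasing transformations of the data. A prominent example is the turning rate, the total probability of the four non-monotone patterns of length three, which \citet{Bandt} uses to follow sleep stages in EEG recordings.

\citet{BMS} study the relative frequency of a pattern when the increments $X_t=\xi_t-\xi_{t-1}$ form a centered linear process $X_t=\sum_{j\ge0}b_jZ_{t-j}$. Under regularity conditions on the innovations, they obtain the rate $n^{-1/2}$ for summable coefficients. If $b_j\sim j^{d-1}$ with $d\in(0,1/2)$, their Theorem 4 gives the slower rate $n^{d-1/2}$. They also construct a change-point test from the turning rate and suggest learning better combinations of patterns from data. This leaves open whether the slow rate is due to the estimator, to the model, or to the use of ordinal patterns.

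We show that, in the minimax sense, it is due to the use of ordinal patterns. We work with a uniform version of their long-range dependent model, with $p\ge2$ moments and a sufficiently large bounding constant, and prove the following.
\begin{enumerate}
\item No estimator based on the sequence of patterns of length $n^\gamma$, $\gamma<(1-2d)/(p-1)$, improves on the rate $n^{d-1/2}$ uniformly over the class. For $p=2$, no function of the ranks of $\xi_0,\dots,\xi_n$ improves on it by more than a factor $(\log n)^6$.
\item On the same class, the relative frequency computed from the detrended series is faster by a power of $n$. For $p\ge4$ its rate is $n^{-\min(1/2,\,1-2d)}$, up to a logarithm at $d=1/4$.
\item There are changes of the innovation distribution that move the turning rate by $n^{d-1/2}(\log n)^{-3/2}$ and against which every test based on patterns of length $n^\gamma$, with $\gamma$ as above, is asymptotically powerless. A test based on the detrended series detects them.
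\end{enumerate}
The lower bounds are the main contribution. The second result adapts a known effect of centering \citep{Kulik}. It shows that the lower bounds cannot come from any pair of processes whose \emph{values} are hard to tell apart.

Section \ref{sec:main} introduces the model, states the results on estimation and compares them with earlier work. Section \ref{sec:cp} treats change-point detection, and Section \ref{sec:disc} lists what remains open. The proofs are in the appendix.

\subsection{Notation}
We put $\be=(1,\dots,1)^\top\in\RR^r$ and $\bar X_n=n^{-1}\sum_{t=1}^nX_t$. Indicators are written $\ind(\cdot)$ and gradients are row vectors. For a sequence $x$ and a nonempty interval $I$ of integers, we call $x(I)=\sum_{t\in I}x_t$ an interval sum. Further, $(a*x)_t=\sum_ja_jx_{t-j}$ and $\hat a(\lambda)=\sum_ja_je^{ij\lambda}$. The total variation distance between the laws of two random elements is denoted by $\TV$. The positive constants $c,C$ may change from line to line and never depend on $n$.

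\section{Main theoretical results}\label{sec:main}

Throughout, we fix $d\in(0,1/2)$, $p\ge2$, $K\ge1$, $r\ge1$ and a set of patterns $\A$ with $\emptyset\ne\A\ne\mathcal S_r$.

\begin{definition}
Let $\B$ be the set of sequences $b=(b_j)_{j\ge0}$ with
\[
b_0=1,\qquad |b_j|\le Kj^{d-1}\ \text{ for } j\ge1,\qquad b_j\sim j^{d-1}\ \text{ as } j\to\infty .
\]
Let $\D$ be the set of continuously differentiable probability densities $f$ with
\[
\int zf(z)\,dz=0,\qquad\int|z|^pf(z)\,dz\le K,\qquad\|f\|_\infty\le K,\qquad\|f'\|_\infty\le K .
\]
\end{definition}

Under $\PP_{b,f}$, the innovations $(Z_s)_{s\in\ZZ}$ are i.i.d.\ with density $f$, the increments are $X_t=\sum_{j\ge0}b_jZ_{t-j}$, and the data are $\xi_t=X_1+\dots+X_t$, $0\le t\le n$. For $p\ge4$, every $(b,f)\in\B\times\D$ satisfies the assumptions of Theorem 4 in \citet{BMS}. The parameter of interest is
\[
\theta(b,f)=\PP_{b,f}\big(\Pi(\xi_0,\dots,\xi_r)\in\A\big).
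\]
The probability of a single pattern and the turning rate are special cases. Two rates will appear:
\begin{equation}\label{eq:rates}
\tau_n=n^{d-1/2},\qquad
\rho_n=\begin{cases}n^{-\nu},&d\ne1/4,\\ n^{-\nu}\log n,&d=1/4,\end{cases}
\qquad \nu=\min\Big\{\frac12,\ 1-2d,\ 1-\frac1{p(1-d)}\Big\}.
\end{equation}
Since $\nu\ge(1/2-d)/(1-d)$, the ratio $\rho_n/\tau_n$ always tends to zero polynomially fast.

\subsection{Lower bounds for ordinal estimators}

\begin{definition}
For $x\in\RR^n$ and $1\le R\le n$, let $\sgn_R(x)$ be the array of signs of $x(I)$, where $I$ ranges over the intervals in $\{1,\dots,n\}$ with $|I|\le R$. A possibly randomized statistic is \emph{$R$-ordinal} if it depends on the data only through $\sgn_R(X_1,\dots,X_n)$.
\end{definition}

An $R$-ordinal statistic is thus an arbitrary function of the time-ordered sequence of patterns $\Pi(\xi_t,\dots,\xi_{t+R})$, $0\le t\le n-R$. The $n$-ordinal statistics are the functions of the ranks of $\xi_0,\dots,\xi_n$.

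\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a constant $K_0=K_0(p,\A)$ such that the following holds for $K\ge K_0$.
\begin{itemize}
\item[(i)] Let $R_n\le n^\gamma$ with $0<\gamma<(1-2d)/(p-1)$. For every $\alpha>0$ there is a $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n\ R_n\text{-ordinal}}\ \sup_{(b,f)\in\B\times\D}\PP_{b,f}\big(|T_n-\theta(b,f)|\ge c\,\tau_n\big)\ge\frac12-\alpha .
\]
\item[(ii)] There is a $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n\ n\text{-ordinal}}\ \sup_{(b,f)\in\B\times\D}\PP_{b,f}\Big(|T_n-\theta(b,f)|\ge c\Big(\frac{\tau_n}{(\log n)^6}\Big)^{p-1}\Big)\ge\frac14 .
\]
\end{itemize}
Both bounds remain valid if $T_n$ may depend on $b$.
\end{theorem}

The proof is given in Appendix \ref{app:lower}. It exploits that ordinal patterns cannot check whether the innovations are centered. We use innovations with occasional large upward jumps. Every comparison across a jump has the same outcome, so the patterns do not record the jump height. We enlarge the jumps and restore the mean zero by lowering all innovations by $\varepsilon$. This changes $\theta$ by a multiple of $\varepsilon$, whereas in the patterns it looks like a drift $-\varepsilon$. Under long-range dependence, the remote past generates a random drift of order $\tau_n$, which masks this effect for $\varepsilon\le c\tau_n$. The jumps in the remote past are enlarged too, and a sufficiently smooth choice of the coefficients keeps this from being noticed.

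\subsection{Upper bounds and the effect of detrending}

Let $\tilde\xi_t=\xi_t-t\bar X_n$. The relative frequency and its detrended version are
\[
\hat\theta_n=\frac1{n-r+1}\sum_{t=r}^n\ind\big(\Pi(\xi_{t-r},\dots,\xi_t)\in\A\big),\qquad
\tilde\theta_n=\frac1{n-r+1}\sum_{t=r}^n\ind\big(\Pi(\tilde\xi_{t-r},\dots,\tilde\xi_t)\in\A\big).
\]
Neither requires knowledge of $d$, $p$ or $K$. The estimator $\hat\theta_n$ is $r$-ordinal, while $\tilde\theta_n$ uses the values.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Uniformly over $(b,f)\in\B\times\D$,
\[
\hat\theta_n-\theta(b,f)=O_\PP(\tau_n)\qquad\text{and}\qquad\tilde\theta_n-\theta(b,f)=O_\PP(\rho_n).
\]
\end{theorem}

This follows from the reduction principle in Appendix \ref{app:red}. Together with Theorem \ref{thm:lower}(i), it shows that $\tau_n$ is the exact minimax rate of $R_n$-ordinal estimators if $K\ge K_0$ and $r\le R_n\le n^\gamma$ with $\gamma<(1-2d)/(p-1)$. We illustrate the size of the gap for $K\ge K_0$.

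\begin{example}[Four moments]
For $p=4$ we have $\nu=\min(1/2,1-2d)$. If $d<1/4$, then $\theta$ can be estimated at the parametric rate, but not from patterns of any fixed length. If $d>1/4$, then $\rho_n=\tau_n^2$. An accuracy that $\tilde\theta_n$ guarantees with $n$ observations then requires of the order of $n^2$ observations from any method based on patterns of fixed length.
\end{example}

\begin{example}[Two moments]
For $p=2$ we have $\nu=(1/2-d)/(1-d)$. By Theorem \ref{thm:lower}(ii), the best exponent among all rank-based estimators is $1/2-d$. For $d=1/5$, for instance, the optimal exponent for ranks is $3/10$, and $\tilde\theta_n$ has exponent $3/8$.
\end{example}

\begin{remark}\label{rem:sym}
The gap is caused by skewness. Suppose that $f$ is known to be even, and average $\hat\theta_n$ with the same statistic computed from $(-\xi_t)_t$. The result is $r$-ordinal and has error $O_\PP(\rho_n)$; see the end of Appendix \ref{app:red}.
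\end{remark}

\subsection{Some related works}

The closest work is \citet{BMS}, from which we take the model and the description of patterns by linear inequalities. For Gaussian increments, \citet{SK} improve the relative frequency by averaging over patterns that have the same probability by symmetry, and \citet{Betal} analyze this improvement under long-range dependence. Remark \ref{rem:sym} uses their device. Theorem \ref{thm:lower}(i) shows that, without symmetry, no other use of patterns of fixed length can replace it. Change-point tests based on patterns have also been proposed by \citet{UK} and, for short-range dependent data, by \citet{SRS}. All these papers analyze particular statistics. We are not aware of an earlier lower bound for all ordinal procedures in this model.

\citet{HH} and \citet{Wu} expand the empirical process of a long-range dependent linear process. From such an expansion, \citet{Kulik} deduces that estimating the location by the sample mean cancels the leading term, which gives the rates $n^{-1/2}$ for $d<1/4$ and $n^{2d-1}$ for $d>1/4$. Theorem \ref{thm:upper} rests on the same cancellation and on the martingale decomposition of Ho and Hsing. We include a proof because we need a version that is multivariate, uniform over the class, and valid with two moments. The exponent $1/(p(1-d))$ in \eqref{eq:rates} is familiar from the stable limit theorems of \citet{Sur}.

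For a shift in the mean of a long-range dependent Gaussian series, \citet{DRT} prove that the Wilcoxon change-point test has asymptotic relative efficiency one with respect to the CUSUM test. In our problem, the passage to ordinal information changes the exponent of the rate.

Our constructions use three classical ideas. Moving a mean by means of a small distant mass goes back to \citet{BS}. There the mass is too small to show up in the sample, whereas in the proof of Theorem \ref{thm:lower}(i) it is sampled polynomially often and only its position is hidden. The rate $\tau_n$ for the mean of a long-range dependent series appears in \citet{Ad}. For the change-point bound we use the complementary polynomials of Golay, Shapiro and Rudin; see \citet{Rudin}.

\section{Application to change-point detection}\label{sec:cp}

Keep the coefficients $b\in\B$ fixed in time. Let the innovations be independent, with density $f_0\in\D$ for $s\le k$ and density $f_1\in\D$ for $s>k$, where $n/4\le k\le3n/4$. None of $b,f_0,f_1,k$ is known. For $h>0$ we test
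\[
\mathcal H_0:\ f_0=f_1\qquad\text{against}\qquad\mathcal H_1(h):\ |\theta(b,f_0)-\theta(b,f_1)|\ge h .
\]
For a test $\varphi$, let $\Err_n(\varphi,h)$ be the supremum of its rejection probability over $\mathcal H_0$ plus the supremum of its acceptance probability over $\mathcal H_1(h)$.

Let $\hat\varphi_n$ reject if the relative frequencies computed from the first and from the last $\lfloor n/8\rfloor$ increments differ by more than $c_*\tau_n$. Define $\tilde\varphi_n$ in the same way, but with each of the two segments detrended separately and with threshold $c_*\rho_n$.

\begin{theorem}[Change-Point Detection]\label{thm:cp}
Let $K\ge K_0$.
\begin{itemize}
\item[(i)] If $R_n\le n^\gamma$ with $0<\gamma<(1-2d)/(p-1)$, then
\[
\inf_{\varphi\ R_n\text{-ordinal}}\Err_n\big(\varphi,\ \tau_n(\log n)^{-3/2}\big)\longrightarrow1 .
\]
\item[(ii)] There is a $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\varphi\ n\text{-ordinal}}\Err_n\Big(\varphi,\ c\Big(\frac{\tau_n}{(\log n)^6}\Big)^{p-1}\Big)\ge\frac12 .
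\]
\item[(iii)] For every $\alpha>0$ there is a $c_*=c_*(\alpha,d,p,K,r)$ such that, for all large $n$,
\[
\Err_n(\hat\varphi_n,2c_*\tau_n)\le\alpha\qquad\text{and}\qquad\Err_n(\tilde\varphi_n,2c_*\rho_n)\le\alpha .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:cp}. The lower bounds use a single pair of hypotheses with the same $b$ and with $k=\lfloor n/2\rfloor$. The self-normalized CUSUM test of \citet{BMS} is $2$-ordinal, so part (i) applies to it for every block length. It applies equally to tests built from permutation entropy or from combinations of patterns that are learned from the pattern sequence.

\section{Discussion and outlook}\label{sec:disc}

Our lower bounds are minimax statements. The least favorable coefficients depend on $n$ and vanish at the lags $1,\dots,n-1$. We make no claim for a single fixed sequence, such as that of a FARIMA process. The gain from detrending uses that the increments are centered, as they are in \citet{BMS}.

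For $p>2$ we have not determined the minimax rate for patterns longer than those in Theorem \ref{thm:lower}(i). Part (ii) yields a polynomial gap between ranks and values only if $(p-1)(1/2-d)<\nu$, which holds for $p$ close to $2$. It is also open whether the logarithmic factors in Theorems \ref{thm:lower} and \ref{thm:cp} can be removed.

\appendix
\section*{Appendix}

\textbf{Notation.} We write $\tau=\tau_n$ and $\ell=\log n$, and we assume that $n$ is large. Let $\Gamma\subset\RR^r$ be the set of all $x$ for which $0,x_1,x_1+x_2,\dots,x_1+\dots+x_r$ are distinct and have a pattern in $\A$. Membership in $\Gamma$ is determined by the signs of the interval sums of $x$, and $\theta=\PP((X_1,\dots,X_r)^\top\in\Gamma)$. Put $D_L(z)=1+z+\dots+z^{L-1}$. For $|\lambda|\le\pi$,
\begin{equation}\label{eq:dir}
|D_L(e^{i\lambda})|\le\min(L,\pi/|\lambda|),\qquad\text{and}\qquad|D_L(e^{i\lambda})|\ge2L/\pi\quad\text{if }L|\lambda|\le\pi .
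\end{equation}
The labels (D1)--(D4) refer to the standard inequalities in Appendix \ref{app:aux}.

\section{Proofs for the lower bounds}\label{app:lower}

\subsection{The construction}

\textbf{A base distribution that reacts to a drift.} Let $\mathbf W\sim\mathcal N(0,I_r)$ and $H_0(y)=\PP(\mathbf W+y\in\Gamma)$. The first and second derivatives of $H_0$ are bounded. The function $x\mapsto H_0(x\be)$ takes values in $(0,1)$ and tends to $0$ or $1$ as $x\to\infty$. Hence $\nabla H_0(x_0\be)\be\ne0$ for some $x_0$.

Let $S$ equal $x_0$ with probability $1-u$ and $-x_0(1-u)/u$ with probability $u$. Then $S$ is bounded and centered. For a vector $\mathbf S$ of $r$ independent copies of $S$, put
\[
H(y)=\EE H_0(y+\mathbf S),\qquad\kappa_0=\nabla H(0)\be .
\]
As $u\to0$ we have $\kappa_0\to\nabla H_0(x_0\be)\be$. We fix $u$ such that $\kappa_0\ne0$.

\medskip\noindent\textbf{The two densities.} Choose $M$ and $\Delta$, depending on $n$, with
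\begin{equation}\label{eq:par}
M\to\infty,\quad M\le\sqrt n,\quad M\tau^2\to0,\quad0<\Delta\le M,\qquad\text{and put}\quad\eta=M^{-p},\quad\varepsilon=\eta\Delta .
\end{equation}
Note that $M^2\eta\le1$. Let $W_s\sim\mathcal N(0,1)$, $S_s\sim S$ and $B_s\sim\text{Bernoulli}(\eta)$, $s\in\ZZ$, all be independent, and let $\bar B_s=B_s-\eta$. We call $s$ a jump time if $B_s=1$. Define
\[
Z_s^{h}=W_s+S_s+h\bar B_s ,
\]
and let $f_0$ and $f_1$ be the densities of $Z_s^M$ and $Z_s^{M+\Delta}$. They are centered mixtures of normal densities with variance one, so they and their derivatives are bounded by one. For $h\le2M$ we have $\EE|h\bar B_s|^p\le(2M)^p\,2\eta=2^{p+1}$. Thus $f_0,f_1\in\D$ whenever $K$ exceeds a constant $K_0(p,\A)\ge1$.

\medskip\noindent\textbf{The coefficients.} We take $b_0=1$ and $b_j=a_j$ for $j\ge1$, where
\begin{equation}\label{eq:a}
a\text{ has finite support},\qquad a_j=0\ \text{ for }j<n,\qquad|a_j|\le j^{d-1}\ \text{ for }j\ge n .
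\end{equation}
Then $\|a\|_\infty\le n^{d-1}$ and $\|a\|_2\le C\tau$. For $t\le n$, the value $(a*x)_t$ involves only the $x_s$ with $s\le0$.

Such a $b$ is not in $\B$, but it becomes a member once we set $b_j=j^{d-1}$ for all $j\ge j_0$. Let $j_0\to\infty$ with $n$ fixed. The modified vector $(X_1,\dots,X_n)$ converges in $L^2$ to the original one, whose interval sums are almost surely nonzero. Hence $\theta$ converges, and the law of $\sgn_n(X)$ converges in total variation. The same holds in the change-point model. It therefore suffices to prove the lower bounds for coefficients of the form \eqref{eq:a}.

\begin{lemma}\label{lem:sep}
Under \eqref{eq:par} and \eqref{eq:a}, $\ \theta(b,f_1)-\theta(b,f_0)=-(\kappa_0+o(1))\,\varepsilon$.
\end{lemma}

\begin{proof}
Let $\mathbf B$, $\mathbf U$ and $\mathbf V$ consist of the entries $1,\dots,r$ of $B$, $a*(W+S)$ and $a*\bar B$. These vectors are independent of each other and of $(W_t,S_t)_{1\le t\le r}$. With innovations $Z^h$, the pattern probability is therefore $\vartheta(h)=\EE H(\mathbf y_h)$, where $\mathbf y_h=h\mathbf B-h\eta\be+\mathbf U+h\mathbf V$. Differentiating,
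\[
\vartheta'(h)=-\eta\,\EE[\nabla H(\mathbf y_h)\be]+\EE[\nabla H(\mathbf y_h)\mathbf V]+\EE[\nabla H(\mathbf y_h)\mathbf B].
\]
The following estimates are uniform in $h\in[M,2M]$. We have $\EE|\mathbf y_h-h\mathbf B|^2\le C(M^{-2}+\tau^2)\to0$ and $\PP(\mathbf B\ne0)\le r\eta\to0$. So $\mathbf y_h\to0$ in probability, and the first term equals $-\eta(\kappa_0+o(1))$.

The vector $\mathbf V$ is centered and independent of $\mathbf y_h-h\mathbf V$. Since $\nabla H$ is Lipschitz, the second term is bounded in modulus by $Ch\,\EE|\mathbf V|^2\le CM\eta\tau^2=o(\eta)$.

For the third term, let $v\in\{0,1\}^r\setminus\{0\}$ and $|y|\le1$. Moving in direction $v$ changes only the sums over intervals $I$ with $v(I)\ge1$. Hence $|\nabla H(hv+y)v|$ is at most $r$ times the sum, over these $I$, of the densities at zero of $(\mathbf W+\mathbf S+y+hv)(I)$. Given $\mathbf S$, each of these variables is normal with variance in $[1,r]$ and mean at least $M-C$. Thus $\nabla H(hv+y)v\to0$ uniformly in $|y|\le1$. Now $\mathbf y_h-h\mathbf B$ is independent of $\mathbf B$ and tends to zero in probability, $\nabla H$ is bounded, and $\PP(\mathbf B\ne0)\le r\eta$. So the third term is $o(\eta)$.

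Integrating $\vartheta'$ over $[M,M+\Delta]$ proves the claim.
\end{proof}

In the rest of this appendix and in the lower bounds of Appendix \ref{app:cp}, we write $Y=a*Z^M$ and $X=(Z_t^M+Y_t)_{1\le t\le n}$. Thus $X$ is the vector of increments under $f_0$. Let $E_R$ be the event that $X(I)>0$ for every interval $I\subset\{1,\dots,n\}$ that has length at most $R$ and contains a jump time.

\begin{lemma}\label{lem:jump}
Assume \eqref{eq:par} and \eqref{eq:a}.
\begin{itemize}
\item[(i)] With probability tending to one, $\max_{1\le t\le n}|Y_t|\le C\tau\ell$.
\item[(ii)] If $M\le1/\tau$ and $R\ell=o(M^2)$, then $\PP(E_R)\to1$.
\item[(iii)] $\PP(E_n)\ge\PP\big(\min_{1\le t\le n}Y_t\ge\ell^2/M\big)-o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The variables $S_s+M\bar B_s$ are centered, have bounded variance and are bounded by $CM$. The Gaussian tail bound, (D2) and a union bound give
\[
\max_{1\le t\le n}|Y_t|\le C\big(\|a\|_2\sqrt\ell+M\|a\|_\infty\ell\big)\le C\tau\ell
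\]
with probability tending to one, where we used $M\le\sqrt n$. This is (i).

The variables $W_s+S_s$ are sub-Gaussian. Hence, with probability tending to one, $|(W+S)(I)|\le C\sqrt{|I|\ell}$ for all intervals $I\subset\{1,\dots,n\}$. On this event, since $M\eta\le1/M$, every $I$ containing a jump time satisfies
\begin{equation}\label{eq:sum}
X(I)\ge M-C\sqrt{|I|\ell}+|I|\Big(\min_{1\le t\le n}Y_t-\frac1M\Big).
\end{equation}
Under the assumptions of (ii) and on the event in (i), the right-hand side is at least $M-C\sqrt{R\ell}-CR\ell/M=M(1-o(1))$ for $|I|\le R$. On the event in (iii), it is at least
\[
M+\min_{x\ge0}\Big(\frac{x\ell^2}{2M}-C\sqrt{x\ell}\Big)=M\Big(1-\frac{C^2}{2\ell}\Big)>0
\]
for intervals of any length.
\end{proof}

\begin{lemma}\label{lem:tv}
Suppose that $(W_t+(a*W)_t)_{1\le t\le n}$ has covariance matrix $\Sigma_{st}=\frac1{2\pi}\int_{-\pi}^\pi e^{i(t-s)\lambda}\sigma(\lambda)\,d\lambda$ with $\sigma\ge1$. Let $g=(g_t)_{t\in\ZZ}$ be a finitely supported sequence that is a function of $(B_s)_s$. Let $\chi\in\{0,1\}^n$ and
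\[
X'_t=X_t+g_t+\Delta\chi_tB_t,\qquad1\le t\le n .
\]
Then
\[
\TV\big(\sgn_R(X'),\sgn_R(X)\big)\le\PP(E_R^c)+\tfrac12\sqrt{\mathcal E},\qquad\text{where}\quad\mathcal E=\frac1{2\pi}\int_{-\pi}^\pi\frac{\EE|\hat g(\lambda)|^2}{\sigma(\lambda)}\,d\lambda .
\]
\end{lemma}

\begin{proof}
Put $X''_t=X_t+\Delta\chi_tB_t$. Passing from $X$ to $X''$ affects only sums over intervals with a jump time, and it does not decrease them. So $\sgn_R(X'')=\sgn_R(X)$ on $E_R$.

Given $(S_s,B_s)_s$, the vectors $X'$ and $X''$ are Gaussian with covariance $\Sigma$, and their means differ by $\mathbf g=(g_1,\dots,g_n)^\top$. By Pinsker's inequality, the conditional total variation distance is at most $\frac12(\mathbf g^\top\Sigma^{-1}\mathbf g)^{1/2}$. For $x\in\RR^n$, extended by zeros, Parseval's identity and the Cauchy--Schwarz inequality give
\[
(x^\top\mathbf g)^2\le x^\top\Sigma x\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat g|^2}{\sigma}\,d\lambda .
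\]
The choice $x=\Sigma^{-1}\mathbf g$ shows that $\mathbf g^\top\Sigma^{-1}\mathbf g\le\frac1{2\pi}\int|\hat g|^2/\sigma$. Taking expectations and applying Jensen's inequality yields $\TV(X',X'')\le\frac12\sqrt{\mathcal E}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

For integers $L\ge n$ and $m\ge2$, let $a=a^{L,m}$ be the coefficient sequence of the polynomial
\[
A\,z^L\big(D_L(z)/L\big)^m,\qquad A=(m+1)^{d-1}L^d .
\]
It is supported in $[L,(m+1)L)$, sums to $A$, and satisfies $0\le a_j\le A/L=((m+1)L)^{d-1}$. Hence \eqref{eq:a} holds. The vectors $(W_t)_{1\le t\le n}$ and $((a*W)_t)_{1\le t\le n}$ are independent, so we may take $\sigma=1+|\hat a|^2$.

The set $J=\{t-j:1\le t\le n,\ a_j\ne0\}$ has at most $(m+1)L$ elements. Put $v_s=(\Delta\bar B_s-\varepsilon/A)\ind(s\in J)$ and $g=a*v$. For $1\le t\le n$, the increments generated by the innovations $Z^{M+\Delta}$ are
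\[
X'_t=X_t+\Delta\bar B_t+\Delta(a*\bar B)_t=X_t+g_t+\Delta B_t .
\]
This is the situation of Lemma \ref{lem:tv} with $\chi\equiv1$. We have
\[
\EE|\hat v(\lambda)|^2\le\frac{\varepsilon^2}{A^2}\Big|\sum_{s\in J}e^{is\lambda}\Big|^2+\Delta^2\eta|J| .
\]
By \eqref{eq:dir}, $|\hat a(\lambda)|\le(\lambda_0/|\lambda|)^m$ with $\lambda_0=\pi A^{1/m}/L$, so that $\int_{-\pi}^\pi\min(1,|\hat a|^2)\,d\lambda\le4\lambda_0$. Since $|\hat g|^2/\sigma\le|\hat v|^2\min(1,|\hat a|^2)$, we obtain
\begin{equation}\label{eq:cost}
\mathcal E\le\frac{\varepsilon^2|J|}{A^2}+\frac{2\lambda_0}{\pi}\Delta^2\eta|J|\le(m+1)^3\varepsilon^2L^{1-2d}+2(m+1)\Big(\frac\Delta M\Big)^2L^{d/m}.
\end{equation}

\noindent\emph{Proof of (i).} Choose $\mu$ with $\gamma/2<\mu<(1/2-d)/(p-1)$ and put $\delta=1/2-d-\mu(p-1)>0$. For $c_1\in(0,1]$, set
\begin{equation}\label{eq:choice1}
M=n^\mu,\qquad\Delta=c_1Mn^{-\delta},\qquad\text{so that}\quad\varepsilon=c_1\tau .
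\end{equation}
Then \eqref{eq:par} holds, and Lemma \ref{lem:jump}(ii) gives $\PP(E_{R_n})\to1$. Take $L=n$ and a fixed $m\ge\max(2,d/\delta)$. By \eqref{eq:cost}, $\mathcal E\le(m+1)^3c_1^2+o(1)$. If $c_1$ is small enough, the distance in Lemma \ref{lem:tv} is eventually at most $\alpha$. By Lemma \ref{lem:sep}, the two parameters eventually differ by at least $|\kappa_0|c_1\tau/2$. Now apply (D1).

\medskip\noindent\emph{Proof of (ii).} Set
\begin{equation}\label{eq:choice2}
M=\ell^5/\tau,\qquad\Delta=M/\ell,\qquad L=\lceil n\ell^2\rceil,\qquad m=\lceil\ell\rceil .
\end{equation}
Again \eqref{eq:par} holds, and $\varepsilon=M^{1-p}/\ell$ satisfies $(\tau/\ell^6)^{p-1}\le\varepsilon\le\tau/\ell^6$. Since $L^{d/m}\le C$, inequality \eqref{eq:cost} gives $\mathcal E\le C\ell^{-7}+C\ell^{-1}\to0$.

It remains to bound $\PP(E_n)$ from below. Let $s_n^2=\Var(Y_1)$. By the Cauchy--Schwarz inequality,
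\[
s_n^2\ge\|a\|_2^2\ge\frac{A^2}{mL}\ge c\,\tau^2\ell^{-5}.
\]
The variable $Y_1$ is the sum of a centered normal variable and of independent centered terms that are bounded by $CMn^{d-1}=Cn^{-1/2}\ell^5=o(s_n)$. Hence $Y_1/s_n$ is asymptotically standard normal.

Next, $(1-z)D_L^m=(1-z^L)D_L^{m-1}$, and the coefficients of $D_L^{m-1}$ lie in $[0,L^{m-2}]$. Thus $|a_{j+1}-a_j|\le A/L^2$, and at most $mL$ of these differences are nonzero. Consequently,
\[
\EE\max_{1\le t\le n}|Y_t-Y_1|\le\sum_{t=1}^{n-1}\EE|Y_{t+1}-Y_t|\le\frac{CnA\sqrt{mL}}{L^2}\le\frac{Cnm}{L}\,s_n=o(s_n).
\]
We conclude that
\begin{equation}\label{eq:pos}
\PP\Big(\min_{1\le t\le n}Y_t\ge C'\tau\ell^{-3}\Big)\longrightarrow\frac12\qquad\text{for every constant }C'.
\end{equation}
As $\ell^2/M=\tau\ell^{-3}$, Lemma \ref{lem:jump}(iii) gives $\PP(E_n)\ge1/2-o(1)$. So the distance in Lemma \ref{lem:tv} is at most $1/2+o(1)$ for $R=n$, and the claim follows from Lemma \ref{lem:sep} and (D1).

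In both parts the two hypotheses have the same coefficients, which proves the last sentence of the theorem. \qed

\section{Reduction principle}\label{app:red}

The next result contains Theorem \ref{thm:upper}. It allows for a different distribution in the remote past, as required for the change-point problem.

\begin{proposition}\label{prop:red}
Let $b\in\B$. Let the $Z_s$ be independent with densities in $\D$, and suppose that $Z_s$ has density $f$ for $-n<s\le n$. There is a number $\kappa_n=\kappa_n(b,f)$ with $|\kappa_n|\le C$ such that, uniformly over all such processes,
\[
\bar X_n=O_\PP(\tau_n),\qquad\hat\theta_n=\theta(b,f)+\kappa_n\bar X_n+O_\PP(\rho_n),\qquad\tilde\theta_n=\theta(b,f)+O_\PP(\rho_n).
\]
\end{proposition}

Write
\[
\bX_t=(X_{t-r+1},\dots,X_t)^\top=\sum_{j\ge0}\bb_jZ_{t-j},\qquad\bb_j=(b_{j-r+1},\dots,b_j)^\top,
\]
where $b_j=0$ for $j<0$. Let $\F_s=\sigma(Z_u:u\le s)$, and let $Z_0^*,Z_1^*,\dots$ be i.i.d.\ with density $f$. For $j\ge r$, define
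\[
\bR_{t,j}=\sum_{i\ge j}\bb_iZ_{t-i},\qquad G_j(y)=\PP\Big(y+\sum_{i<j}\bb_iZ_i^*\in\Gamma\Big).
\]
Then $|\bb_j|\le Cj^{d-1}$ and $\EE|\bR_{t,j}|^2\le Cj^{2d-1}$. All constants in this appendix depend only on $d,p,K,r$.

\begin{lemma}\label{lem:smooth}
For $j\ge r$, the function $G_j$ is differentiable, with $|\nabla G_j|\le C$ and $|\nabla G_j(y)-\nabla G_j(y')|\le C|y-y'|$.
\end{lemma}

\begin{proof}
Each $G_j$ is an average of translates of $G_r$, so it suffices to treat $j=r$. The set $\Gamma$ is a disjoint union of cones $\{x:V_\pi x<0\}$, $\pi\in\A$, with invertible matrices $V_\pi$ \citep[Lemma 2]{BMS}. The matrix $(\bb_{r-1},\dots,\bb_0)$ is triangular with unit diagonal and bounded entries. It is therefore enough to consider $F(x)=\PP(\mathsf Q\mathbf Z\le x)$, where $\mathbf Z$ has $r$ independent entries with density $f$ and $\|\mathsf Q\|,\|\mathsf Q^{-1}\|\le C$.

Let $\mathbf u_1,\dots,\mathbf u_r$ be the unit vectors. Fix a row $k$ and a column $i$ with $|\mathsf Q_{ki}|\ge c$. For $h>0$ put $\phi(x)=F(x+h\mathbf u_k)-F(x)$. This is the probability that $\mathsf Q\mathbf Z$ lies in a box whose $k$-th side has length $h$. Given the other entries of $\mathbf Z$, this event confines the $i$-th entry to an interval of length at most $h/c$. The bounds on $f$ and $f'$ give
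\[
0\le\phi(x)\le Ch,\qquad|\phi(x+w\,\mathsf Q\mathbf u_i)-\phi(x)|\le Ch|w|\quad\text{for }w\in\RR .
\]
Let $l\ne k$. By Laplace expansion, the rows $k$ and $l$ of $\mathsf Q$ contain a $2\times2$ minor of modulus at least $c$. So the entries $k$ and $l$ of $\mathsf Q\mathbf Z$ have a joint density bounded by $C$, and $|\phi(x+w\mathbf u_l)-\phi(x)|\le Ch|w|$.

The vectors $\mathsf Q\mathbf u_i$ and $\mathbf u_l$, $l\ne k$, form a basis with bounded condition number. Hence the difference quotients $\phi/h$ are bounded and Lipschitz, uniformly in $h$ and $k$. It follows that $F$ is Lipschitz and that its weak partial derivatives have bounded Lipschitz versions. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
We have $|\Cov(X_t,X_{t+k})|\le C\sum_j|b_jb_{j+k}|\le C(1+k)^{2d-1}$, which gives $\bar X_n=O_\PP(\tau)$. Put $\theta=\theta(b,f)$, $\mathbf k=\nabla G_n(0)$ and $\kappa_n=\mathbf k\be$. Sums over $t$ run from $r$ to $n$ and have $n'=n-r+1$ terms. Note that $\rho_n\ge\max(n^{-1/2},\tau^2)$.

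\medskip\noindent\emph{Step 1.} We show that
\begin{equation}\label{eq:step1}
\frac1{n'}\sum_tG_r(\bR_{t,r})=\theta+\kappa_n\bar X_n+O_\PP(\rho_n).
\end{equation}
Let $\psi(u)=\min(u,u^2)$. By Lemma \ref{lem:smooth}, the Taylor remainder
\[
e_j(y,z)=G_j(y+\bb_jz)-G_j(y)-\nabla G_j(y)\bb_jz
\]
satisfies $|e_j(y,z)|\le C\psi(j^{d-1}|z|)$. Since $G_{j+1}(y)=\int G_j(y+\bb_jz)f(z)\,dz$, we have for $r\le j<n$
\begin{equation}\label{eq:tele}
G_j(\bR_{t,j})-G_{j+1}(\bR_{t,j+1})=\mathbf k\bb_jZ_{t-j}+U_{t,j}+U'_{t,j},
\end{equation}
where
\begin{align*}
U_{t,j}&=\big(\nabla G_j(\bR_{t,j+1})-\mathbf k\big)\bb_jZ_{t-j},\\
U'_{t,j}&=e_j(\bR_{t,j+1},Z_{t-j})-\int e_j(\bR_{t,j+1},z)f(z)\,dz .
\end{align*}
The index $s=t-j$ lies in $(-n,n]$, so $Z_s$ has density $f$. Both $U_{t,j}$ and $U'_{t,j}$ are $\F_s$-measurable and centered given $\F_{s-1}$. Grouping the terms by $s$ thus produces at most $2n$ martingale differences.

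We have $\mathbf k=\EE\nabla G_j(\sum_{j\le i<n}\bb_iZ_i^*)$, so $\|\nabla G_j(\bR_{t,j+1})-\mathbf k\|_{L^2}\le Cj^{d-1/2}$. By independence, $\|U_{t,j}\|_{L^2}\le Cj^{2d-3/2}$. The triangle inequality within the groups and orthogonality between them give
\[
\Big\|\sum_{t,j}U_{t,j}\Big\|_{L^2}\le C\sqrt n\sum_{j<n}j^{2d-3/2}\le Cn\rho_n .
\]
Splitting the sum at $j=u^{1/(1-d)}$ shows that $\sum_{j\ge1}\psi(j^{d-1}u)\le C(1+u^{1/(1-d)})$. So the group of the $U'_{t,j}$ with $t-j=s$ is bounded by $C(1+|Z_s|^{1/(1-d)})$. This has a bounded moment of order $q=\min(2,p(1-d))>1$, and (D3) gives
\[
\Big\|\sum_{t,j}U'_{t,j}\Big\|_{L^q}\le Cn^{1/q}\le Cn\rho_n .
\]
Taylor's formula yields $\theta=\EE G_n(\sum_{i\ge n}\bb_iZ_i^*)=G_n(0)+O(\tau^2)$, and hence
\[
\EE\big|G_n(\bR_{t,n})-\theta-\mathbf k\bR_{t,n}\big|\le C\tau^2 .
\]
Summing \eqref{eq:tele} over $j$ and $t$, we find that the left-hand side of \eqref{eq:step1} equals $\theta+\frac1{n'}\sum_t\mathbf k\bR_{t,r}+O_\PP(\rho_n)$. Finally, $\sum_t(\bX_t-\bR_{t,r})=O_\PP(\sqrt n)$ and $\frac1{n'}\sum_t\bX_t=\bar X_n\be+O_\PP(1/n)$. This proves \eqref{eq:step1}.

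\medskip\noindent\emph{Step 2.} The average $\frac1{n'}\sum_t\nabla G_r(\bR_{t,r}-\bR_{t,n})\be$ has mean $\kappa_n$. It depends on at most $2n$ innovations and is Lipschitz in each of them with constant $Cn^{-1}\sum_{j<n}j^{d-1}\le Cn^{d-1}$. By (D4), its variance is at most $C\tau^2$. Since $\EE|\bR_{t,n}|\le C\tau$, it follows that
\[
\frac1{n'}\sum_t\nabla G_r(\bR_{t,r})\be=\kappa_n+O_\PP(\tau).
\]
Taylor's formula and \eqref{eq:step1} now give
\begin{equation}\label{eq:step2}
\frac1{n'}\sum_tG_r(\bR_{t,r}-\bar X_n\be)=\frac1{n'}\sum_tG_r(\bR_{t,r})-\kappa_n\bar X_n+O_\PP(\tau^2)=\theta+O_\PP(\rho_n).
\end{equation}

\noindent\emph{Step 3.} Let $\zeta_t(x)=\ind(\bX_t+x\be\in\Gamma)$ and
\[
\Lambda(x)=\sum_t\big(\zeta_t(x)-G_r(\bR_{t,r}+x\be)\big)=\sum_t\big(\zeta_t(x)-\EE[\zeta_t(x)\mid\F_{t-r}]\big).
\]
We claim that $\sup_{|x|\le\sqrt\tau}|\Lambda(x)|=O_\PP(\sqrt n)$. Splitting the indices $t$ by their residue modulo $r$ turns a sum of this form into $r$ martingales with bounded differences. In particular, $\Lambda(0)=O_\PP(\sqrt n)$.

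Let $N_t(x,h)$ be the indicator that some interval sum of $\bX_t+x\be$ has modulus at most $rh$. Then $|\zeta_t(x')-\zeta_t(x)|\le N_t(x,h)$ whenever $|x'-x|\le h$. In each interval sum, the most recent innovation has coefficient one and is independent of $\F_{t-r}$. Therefore $\EE[N_t(x,h)\mid\F_{t-r}]\le Ch$.

Consider the $O(\sqrt n)$ grid points $x\in n^{-1/2}\ZZ$ with $|x|\le\sqrt\tau$. The variables $\zeta_t(x)-\zeta_t(0)$ and $N_t(x,n^{-1/2})$ have conditional variances at most $C\sqrt\tau$. By (D2) and a union bound, with probability tending to one all grid points satisfy
\[
|\Lambda(x)-\Lambda(0)|\le C\big(n\sqrt\tau\,\ell\big)^{1/2}+C\ell=o(\sqrt n),\qquad\sum_tN_t(x,n^{-1/2})\le C\sqrt n .
\]
If $x'$ is within $n^{-1/2}$ of a grid point $x$, then $|\Lambda(x')-\Lambda(x)|\le\sum_tN_t(x,n^{-1/2})+C\sqrt n$. This proves the claim.

The estimator $\hat\theta_n$ equals the left-hand side of \eqref{eq:step1} plus $\Lambda(0)/n'$. The estimator $\tilde\theta_n$ equals the left-hand side of \eqref{eq:step2} plus $\Lambda(-\bar X_n)/n'$. Since $\PP(|\bar X_n|>\sqrt\tau)\le C\tau$, the proposition follows.
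\end{proof}

\begin{proof}[Proof of Remark \ref{rem:sym}]
Computing $\hat\theta_n$ from $(-\xi_t)_t$ replaces $\Gamma$ by $-\Gamma$. If $f$ is even, this leaves $\theta$ unchanged and replaces $G_n(y)$ by $G_n(-y)$, hence $\kappa_n$ by $-\kappa_n$. The linear terms in Proposition \ref{prop:red} cancel in the average.
\end{proof}

\section{Proofs for change-point detection}\label{app:cp}

We use the construction of Appendix \ref{app:lower} with $k=\lfloor n/2\rfloor$. Under the null hypothesis all innovations are $Z_s^M$. Under the alternative they are $Z_s^{M+\Delta}$ for $s>k$. By \eqref{eq:a}, the values $Y_1,\dots,Y_n$ are the same in both cases. The increments under the alternative are therefore
\[
X'_t=X_t+g_t+\Delta\chi_tB_t,\qquad\chi_t=\ind(k<t\le n),\qquad g=-\varepsilon\chi,
\]
and Lemma \ref{lem:tv} applies. The remote past must now mask a step function. This requires coefficients that generate fluctuations on all time scales, although each of them is at most $n^{d-1}$ in modulus.

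Define $P_0=Q_0=1$, $P_{i+1}=P_i+z^{2^i}Q_i$ and $Q_{i+1}=P_i-z^{2^i}Q_i$. These polynomials have $2^i$ coefficients $\pm1$, and the parallelogram law gives $|P_i|^2+|Q_i|^2=2^{i+1}$ on the unit circle. Let $N=2^{i_0}\in[n,2n)$ and $w_0=2(i_0+1)$. Let $F_1,\dots,F_{w_0}$ enumerate the polynomials
\[
P_i\big(z^{N/2^i}\big)D_{N/2^i}(z)\quad\text{and}\quad Q_i\big(z^{N/2^i}\big)D_{N/2^i}(z),\qquad0\le i\le i_0 .
\]
Each has degree $N-1$ and coefficients $\pm1$. Let $a^\circ$ be the coefficient sequence of
\[
\beta\sum_{w=1}^{w_0}z^{(2w-1)N}F_w(z),\qquad\beta=(2w_0N)^{d-1}.
\]
It is supported in $[N,2w_0N)$ and bounded by $\beta$, so \eqref{eq:a} holds.

For $1\le t\le n$, the $w$-th block of $a^\circ$ involves only innovations with index in $(-2wN,-2(w-1)N]$. These ranges are disjoint, so the blocks contribute independently. For $a=a^\circ$ we may thus take
\[
\sigma(\lambda)=1+\beta^2\sum_{w=1}^{w_0}|F_w(e^{i\lambda})|^2=1+\beta^2\sum_{l\in\{1,2,4,\dots,N\}}\frac{2N}{l}\,|D_l(e^{i\lambda})|^2 .
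\]
Let $u(\lambda)=\min(N,\pi/|\lambda|)\ge1$ and keep only the term with $u(\lambda)/2<l\le u(\lambda)$. By \eqref{eq:dir}, we have $\sigma(\lambda)\ge c\beta^2Nu(\lambda)$ and $|\hat g(\lambda)|\le\varepsilon u(\lambda)$. Hence
\begin{equation}\label{eq:cost2}
\mathcal E\le\frac{C\varepsilon^2}{\beta^2N}\int_{-\pi}^\pi u(\lambda)\,d\lambda\le C\Big(\frac\varepsilon\tau\Big)^2\ell^{3-2d}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cp}]
(i) Take $a=a^\circ$ and the parameters \eqref{eq:choice1} with $c_1=2|\kappa_0|^{-1}\ell^{-3/2}$. By Lemma \ref{lem:sep}, the alternative belongs to $\mathcal H_1(\tau\ell^{-3/2})$ for large $n$. Lemma \ref{lem:jump}(ii) gives $\PP(E_{R_n})\to1$, and \eqref{eq:cost2} gives $\mathcal E\le C\ell^{-2d}\to0$. The distance in Lemma \ref{lem:tv} tends to zero, so by (D1) the error is at least $1-o(1)$. The test that never rejects has error one.

(ii) Take the parameters \eqref{eq:choice2} and $a=a^{L,m}+\ell^{-4}a^\circ$. For large $n$ we have $L\ge(2w_0+1)N$. The two parts of $a$ then have disjoint supports, so \eqref{eq:a} holds, and they involve disjoint sets of innovations for $1\le t\le n$. Their contributions to $\sigma$ add up, and \eqref{eq:cost2} holds with an extra factor $\ell^8$. Since $\varepsilon\le\tau\ell^{-6}$, we get $\mathcal E\le C/\ell\to0$.

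By Lemma \ref{lem:jump}(i), applied to $a^\circ$, the second part of $a$ changes $Y_1,\dots,Y_n$ by at most $C\tau\ell^{-3}$ with probability tending to one. Combining this with \eqref{eq:pos} for the first part and with Lemma \ref{lem:jump}(iii), we obtain $\PP(E_n)\ge1/2-o(1)$. Lemmas \ref{lem:sep} and \ref{lem:tv} and (D1) give the claim.

(iii) Let $n_0=\lfloor n/8\rfloor$, so that $n_0\le k\le n-2n_0$. Proposition \ref{prop:red}, with sample size $n_0$, applies to the first segment with $f=f_0$. After a time shift, it applies to the last segment with $f=f_1$. Since $\rho_{n_0}\le C\rho_n$, we can choose $c_*$ such that both detrended estimates are within $c_*\rho_n/3$ of their targets with probability at least $1-\alpha/2$, uniformly over both hypotheses. On this event $\tilde\varphi_n$ decides correctly under $\mathcal H_0$ and under $\mathcal H_1(2c_*\rho_n)$. The argument for $\hat\varphi_n$ is the same, with $\tau_n$ in place of $\rho_n$.
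\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{itemize}
\item[(D1)] \emph{Two-point bound} \citep[Chapter 2]{Ts}. Let the observation have law $P_0$ or $P_1$, with parameters $\theta_0,\theta_1$ and total variation distance at most $\delta$. The two error probabilities of any test sum to at least $1-\delta$. Any estimator $T$ satisfies $\max_iP_i(|T-\theta_i|\ge|\theta_0-\theta_1|/2)\ge(1-\delta)/2$.
\item[(D2)] \emph{Bernstein's inequality for martingales} \citep{Fr}. Let the martingale differences $\zeta_i$ be bounded by $c$, with conditional variances that sum to at most $v$. Then $\PP(|\sum_i\zeta_i|\ge x)\le2\exp(-x^2/(2v+2cx))$ for $x>0$.
\item[(D3)] \emph{Moment inequality} \citep{vBE}. For martingale differences $\zeta_i$ and $1\le q\le2$, we have $\EE|\sum_i\zeta_i|^q\le2\sum_i\EE|\zeta_i|^q$.
\item[(D4)] \emph{Efron--Stein inequality} \citep{St}. If $Z_1,\dots,Z_N$ are independent and $F$ is Lipschitz in its $i$-th argument with constant $c_i$, then $\Var F(Z_1,\dots,Z_N)\le\sum_ic_i^2\Var(Z_i)$.
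\end{itemize}

\end{document}
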